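# Dual-Potential Averaging for Semi-Discrete Optimal Transport: A Sharp Error Floor and Its Removal in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A semi-discrete optimal transport (OT) map onto $n$ targets can be estimated by solving $R$ discrete problems on independent batches of $m$ source points and averaging their dual potentials. This estimator was introduced with the HELLO solver and is run with $m$ proportional to $n$, but it has been analyzed only for a fixed target as $m\to\infty$. We determine its worst-case accuracy for log-concave sources and the squared Euclidean cost. For a canonical choice of batch potential, the expected $\ell_1$ marginal error is at most $\sqrt{(n-1)/(mR)}+(n+2)/m$, for all target locations and in every dimension. The floor $n/m$ is sharp. Without log-concavity, the average can have constant error even when each batch is accurate. We then remove the floor by anchoring each batch at the running average and reweighting its targets. For uniform weights, $\mathcal O(\log n\log(n/\varepsilon))$ discrete problems with $\widetilde{\mathcal O}(n)$ source points each bring every target mass within a factor $1\pm\varepsilon$ of its prescribed value. The total sample size is $\widetilde{\mathcal O}(n/\varepsilon^2)$, which is optimal up to logarithmic factors. All constants are absolute.

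**Index Terms.** Semi-discrete optimal transport, dual potentials, minibatch averaging, log-concavity.

## I. Introduction

Semi-discrete optimal transport maps a continuous distribution onto a finite dataset. In generative modeling, it pairs Gaussian noise with training examples [2]. Both the dataset size and the dimension are then large, so useful guarantees must be explicit in the first and insensitive to the second.

Let $\mu$ be a source distribution on $\mathbb R^d$. Let $d_1,\dots,d_n$, with $n\ge2$, be distinct target sites whose weights form a positive probability vector $\mathbf b$. Write $c_j(s)=\|s-d_j\|_2^2$. A potential $\mathbf g\in\mathbb R^n$ defines the open Laguerre cells and their masses,
$$
L_j(\mathbf g)=\{s:\ c_j(s)-g_j<c_l(s)-g_l\ \text{ for all } l\ne j\},\qquad p_j(\mathbf g)=\mu(L_j(\mathbf g)).
$$
Sending $L_j(\mathbf g)$ to $d_j$ is an optimal transport from $\mu$ to the target with weights $\mathbf p(\mathbf g)$. The task is therefore to make $\mathbf p(\mathbf g)$ close to $\mathbf b$. We measure the error by $\|\mathbf p(\mathbf g)-\mathbf b\|_1$ and by $\Phi(\mathbf g)=\sum_j(p_j(\mathbf g)-b_j)^2/b_j$.

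Xia, Ding, Liang, and Zhang [1] proposed the estimator
$$
\overline{\mathbf G}_{m,R}=\frac1R\sum_{r=1}^R\mathbf G^{(r)},
$$
where the $\mathbf G^{(r)}$ are optimal target potentials for independent batches of $m$ source points. They proved that $\mathbb E\Phi(\overline{\mathbf G}_{m,R})=(n-1)/(mR)+o(1/m)$ for a fixed regular instance and bounded $R$. Their scaling experiments lie outside this regime, with $n=2^{17}$, $m\le 8n$, and $R$ up to $32$. They also note that an error floor can remain at fixed $m$, without quantifying it.

Since $m$ is limited by memory, we ask: *how accurate can averaging be when the batch is not much larger than the target set, and is its floor unavoidable?*

*Related work.* Three lines of work bear on this question: averaged estimators, stochastic solvers, and the structure of cell masses.

Averaging independent empirical minimizers reduces variance and leaves a bias of order $1/m$ under smoothness and curvature conditions [3]. For OT, Boïté, Delon, and Nadjahi [4] and Jeon [5] study averaged batch plans. The closest result for potentials is [5, Lemma 11]. For a fixed smooth log-concave instance, it places the mean batch potential within $\mathcal O(\log m/m)$ of the population potential. Its constant depends on the instance, so it gives no bound when $n$ grows with $m$.

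Stochastic gradient methods [6] have no floor, but their guarantees depend on the geometry. After $N$ samples, the bound on $\mathbb E\Phi$ in [2] has order $N^{-1/2}/\min_jb_j$, with a factor involving the smallest distance between sites. Genans et al. [7] obtain squared potential error $\mathcal O(1/N)$, with constants involving the smallest nonzero Hessian eigenvalue. The damped Newton method [8] converges linearly at an instance-dependent rate, using integrals over cells and facets.

Log-concavity of cell masses follows from Prékopa's theorem [9]. It has been used for demand functions [10] and for the discrete Monge–Ampère operator [11]. Our single-batch estimates adapt the counting arguments behind tolerance regions [12] and scenario optimization [13]. Exact laws for extreme dual solutions are known in Dempster's multinomial model [14] and in random assignment with independent entries [15].

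*Our approach.* By log-concavity, a cell of an averaged potential has at least the geometric mean of the masses being averaged. This is only a lower bound, but the masses sum to one. The whole nonlinear effect of averaging is therefore controlled in $\ell_1$ by the gap between arithmetic and geometric means. For equal weights this gap is of order $n/m$. To go below it, we give each new batch a small weight and ask it to overcorrect the current error. We also anchor the batch at the current potential, which makes the gap proportional to the excess mass that remains to be moved.

The paper contributes the following results.

- *Finite-batch guarantee:* Uniform averaging has expected $\ell_1$ error at most $\sqrt{(n-1)/(mR)}+(n+2)/m$ for every log-concave source (Theorem 2.3).
- *Sharpness:* The floor has order $n/m$ in the worst case, individual cells can be overfilled by a power of $n$, and log-concavity cannot be dropped (Proposition 2.4).
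- *Removal of the floor:* Anchored averaging reaches any relative accuracy in every cell, using polylogarithmically many batches of nearly linear size (Theorem 3.1). Its sample complexity is optimal up to logarithms (Proposition 3.2).

## II. Uniform Averaging at Finite Batch Size

### A. Setup and Assumptions

Vector inequalities and minima are taken coordinatewise. Our upper bounds use only two properties of the source and the cost.

**Assumption 2.1.** Let $S\sim\mu$.

1. For $j\ne l$, the variable $c_j(S)-c_l(S)$ is integrable and has no atoms.
2. Each $p_j$ is log-concave: for $0<\eta<1$,
$$
p_j\big((1-\eta)\mathbf g+\eta\mathbf g'\big)\ge p_j(\mathbf g)^{1-\eta}p_j(\mathbf g')^{\eta}.\tag{1}
$$

The first property makes $\mathbf p$ a continuous map into the probability simplex.

**Proposition 2.2 (Log-concave sources).** *Assumption 2.1 holds for the squared Euclidean cost whenever $\mu$ has a log-concave density.*

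*Proof.* Each $c_j-c_l$ is affine and nonconstant, which gives the first property. For the same reason, $\{(s,\mathbf g):s\in L_j(\mathbf g)\}$ is convex. Its indicator times the density is thus log-concave in $(s,\mathbf g)$. Prékopa's theorem [9] states that integrating out some variables of a log-concave function leaves a log-concave function. ∎

The same proof covers entropic OT with any regularization $\lambda>0$. One replaces $c_j(S)$ by $c_j(S)-\lambda Z_j$ with independent standard Gumbel variables $Z_j$, so that $\mathbf p$ becomes the expected softmax.

For independent points $S_1,\dots,S_m\sim\mu$ and positive integer capacities $\mathbf k$, define
$$
F(\mathbf v)=\sum_{j=1}^nk_jv_j+\sum_{i=1}^m\min_j\{c_j(S_i)-v_j\}.
$$
We use two batch problems.

- The *balanced* problem has $\sum_jk_j=m$ and maximizes $F$ over $\{v_n=0\}$.
- The problem *anchored* at $\mathbf g$ has $\sum_jk_j>m$ and maximizes $F$ over $\{\mathbf v\le\mathbf g\}$.

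The anchored problem is also a discrete OT problem. It has one additional source, with mass $\sum_jk_j-m$ and cost vector $\mathbf g$.

Each problem has a coordinatewise least maximizer $\mathbf G$, which we call the *batch potential*. One shortest-path computation recovers it from an optimal assignment. In the balanced case, it is the potential selected by the symbolic lexicographic rule of [1] (Appendix A). We use this selection throughout.

### B. Error Analysis

**Theorem 2.3 (Finite-batch error of uniform averaging).** *Suppose Assumption 2.1 holds and $\mathbf k=m\mathbf b$ is integral. Let $\mathbf G,\mathbf G^{(1)},\dots,\mathbf G^{(R)}$ be independent balanced batch potentials. For every $R\ge1$,*
$$
\mathbb E\Big\|\mathbf p(\overline{\mathbf G}_{m,R})-\frac1R\sum_{r}\mathbf p(\mathbf G^{(r)})\Big\|_1\le\frac n{m+1},\tag{2}
$$
$$
\mathbb E\big\|\mathbf p(\overline{\mathbf G}_{m,R})-\mathbf b\big\|_1\le\sqrt{\frac{n-1}{mR}}+\frac{n+2}m.\tag{3}
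$$
*The contribution of underfilled cells to $\Phi$ satisfies*
$$
\mathbb E\sum_j\frac{\big(b_j-p_j(\overline{\mathbf G}_{m,R})\big)_+^2}{b_j}\le\frac{2n}{mR}+\frac3{m^2}\sum_j\frac1{b_j}.\tag{4}
$$
*The limit $\mathbb E\mathbf G$ of $\overline{\mathbf G}_{m,R}$ as $R\to\infty$ satisfies $p_j(\mathbb E\mathbf G)\ge(k_j-\frac12)/(m+1)$ for every $j$.*

The proof is in Appendix B. The first term in (3) is the square root of the asymptotic value of $\mathbb E\Phi$ found in [1]. In $\ell_1$, that scaling therefore persists up to $R$ of order $m/n$, uniformly over instances.

For arbitrary weights and $m\ge n$, choose positive integers $k_j\ge(m-n)b_j$ with sum $m$. Then $\|\mathbf k/m-\mathbf b\|_1\le2n/m$, so (3) holds with this additional term.

### C. Limits of Uniform Averaging

**Proposition 2.4 (Sharpness).** *Let $\mathbf b$ be uniform, let $m=kn$ for an integer $k\ge1$, and use the squared Euclidean cost.*

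1. *For every $k$ and every $n$ divisible by $3$, some instance with a log-concave source has $\|\mathbf p(\mathbb E\mathbf G)-\mathbf b\|_1\ge n/(11m)$.*
2. *For every $k$ and all sufficiently large $n$, some instance with a log-concave source has $p_n(\mathbb E\mathbf G)\ge n^{1/(3k)}b_n$.*
3. *Let $n$ be even, with $m/n\to\infty$ and $m/n^2\to0$. There are sources on $[0,1]$, with densities between $2/3$ and $2$, for which*
$$
\mathbb E\|\mathbf p(\mathbf G)-\mathbf b\|_1\to0
\qquad\text{but}\qquad
\liminf\|\mathbf p(\mathbb E\mathbf G)-\mathbf b\|_1\ge\tfrac13 .
$$

Thus uniform averaging needs batches of size $\Theta(n/\varepsilon)$ to guarantee $\ell_1$ error $\varepsilon$ over log-concave sources. Part 2 shows that the mass displaced by averaging can concentrate in one cell. The method below must handle this effect as well.

## III. Anchored Averaging

### A. The Overall Framework

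Fix an accuracy $\varepsilon\in(0,1)$ and a failure probability $\omega\in(0,1)$. Set
$$
K=\frac1{\min_jb_j},\qquad H=\lceil\log_2K\rceil+4,\qquad\zeta=\frac{2^{-15}}H,
$$
$$
T=(H+2)\big(H+\lceil\log_2(1/\varepsilon)\rceil\big),\qquad m=\big\lceil128K\zeta^{-2}\log(6nT/\omega)\big\rceil .
$$
For uniform weights, $K=n$. The method accesses $\mu$ through three operators, each of which draws fresh points.

- $\mathtt{Batch}(\mathbf h)$ takes a probability vector $\mathbf h\ge\mathbf b/2$. It rounds each $mh_j$ up or down to capacities with sum $m$ and returns the balanced batch potential.
- $\mathtt{Batch}(\mathbf h;\mathbf g)$ takes $\mathbf h\ge\mathbf b/2$ with $\sum_jh_j>1$. It returns the batch potential anchored at $\mathbf g$, with capacities $\lceil mh_j\rceil$.
- $\mathtt{Count}(\mathbf g;\xi)$ streams $\lceil6K\xi^{-2}\log(4nT/\omega)\rceil$ points and returns their cell frequencies $\widehat{\mathbf p}$. It stores only $n$ counters.

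The method maintains the lower bound $\mathbf p(\mathbf g)\ge(1-\delta)\mathbf b$. The operator $\mathtt{Sweep}$ spreads out excess mass, after which $\mathtt{Fill}$ halves $\delta$. The final sweeps establish the matching upper bound.

> **Algorithm 1: Anchored averaging**
>
> 1. Set $\mathbf g\gets\mathtt{Batch}(\mathbf b)$ and $\delta\gets\zeta$.
> 2. While $\delta>\varepsilon/H$: set $\mathbf g\gets\mathtt{Sweep}(\mathbf g;\delta,0)$, then $\mathbf g\gets\mathtt{Fill}(\mathbf g;\delta)$, then $\delta\gets\delta/2$.
> 3. For $i=0,\dots,H-1$: set $\mathbf g\gets\mathtt{Sweep}(\mathbf g;\delta,i\delta/16)$.
> 4. Return $\mathbf g$.

A run that passes an invalid input to $\mathtt{Batch}$ stops and counts as a failure.

### B. Draining Overfilled Cells

A sweep only lowers potentials, much as an ascending auction only raises prices [18]. It removes the mass above $(1+\tau)\mathbf b$ in layers of decreasing relative thickness $u$. Each layer uses one batch, whose averaging weight is proportional to $u$.

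> **Algorithm 2:** $\mathtt{Sweep}(\mathbf g;\delta,\tau)$
>
> 1. Set $\sigma\gets\delta/16$ and $\mathbf g\gets\mathtt{Batch}((1+\tau+3\zeta)\mathbf b;\mathbf g)$.
> 2. For $u=2^{H-1}\sigma,\dots,2\sigma,\sigma$, skipping values above $32\zeta$, perform a *drain step*:
>    - $\widehat{\mathbf p}\gets\mathtt{Count}(\mathbf g;u/32)$ and $\eta\gets u/(32\zeta)$;
>    - $a_j\gets\max\{(1+\tau+u/2)b_j,\ (1-2u)\widehat p_j\}$ for all $j$;
>    - $\mathbf h\gets\widehat{\mathbf p}+(\mathbf a-\widehat{\mathbf p})/\eta$;
>    - $\mathbf g\gets(1-\eta)\mathbf g+\eta\,\mathtt{Batch}(\mathbf h;\mathbf g)$.
> 3. Return $\mathbf g$.

### C. Filling Underfilled Cells

The fill step chooses the batch weights so that the geometric mean in (1) is at least approximately $\mathbf b$.

> **Algorithm 3:** $\mathtt{Fill}(\mathbf g;\delta)$
>
> 1. Set $\sigma\gets\delta/16$, $\eta\gets4\delta$, and $\widehat{\mathbf p}\gets\mathtt{Count}(\mathbf g;\sigma)$.
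> 2. Set $\mathbf z\gets\min\{\widehat{\mathbf p},(1+\sigma)\mathbf b\}$.
> 3. Let $\mathbf h$ be the probability vector with $h_j\propto b_j(b_j/z_j)^{(1-\eta)/\eta}$.
> 4. Return $(1-\eta)\mathbf g+\eta\,\mathtt{Batch}(\mathbf h)$.

### D. Convergence Analysis

**Theorem 3.1 (Averaging without a floor).** *Under Assumption 2.1, with probability at least $1-\omega$, Algorithm 1 returns $\mathbf g$ with*
$$
|p_j(\mathbf g)-b_j|\le\varepsilon b_j\quad\text{for every }j.\tag{5}
$$
*In particular, $\Phi(\mathbf g)\le\varepsilon^2$. The algorithm solves at most $T=\mathcal O(\log K\log(K/\varepsilon))$ discrete OT problems, each on*
$$
m=\mathcal O\big(K\log^2K\,\log(nT/\omega)\big)
$$
*source points. It draws $\mathcal O\big(K(\varepsilon^{-2}+\log K)\log^3K\,\log(nT/\omega)\big)$ points in total. All implied constants are absolute.*

The batch size depends on $\varepsilon$ only through the $\log\log(1/\varepsilon)$ in a union bound. If cell masses can be evaluated directly, at most $T$ such evaluations replace all calls to $\mathtt{Count}$. The method then converges linearly, without Hessians, at a rate independent of the source, the sites, and the dimension.

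**Proposition 3.2 (Sample lower bound).** *Fix $\mathbf b$ and $\varepsilon\le1/16$. Suppose an estimator accesses $\mu$ only through $N$ independent samples. If it achieves (5) with probability at least $2/3$ for all sites and all log-concave densities on $\mathbb R$, then $N\ge K/(288\varepsilon^2)$.*

Both results are proved in Appendix C.

## IV. Conclusion

For log-concave sources, uniform averaging of batch potentials has a worst-case $\ell_1$ floor of order $n/m$, with an upper bound that holds in every dimension. Anchoring and reweighting remove the floor at nearly linear batch size and nearly optimal sample size.

The results are theoretical and assume exact batch solves. The constants in Algorithm 1 were chosen to shorten the proofs and are too large for direct use. For uniform averaging, we leave open the size of the full $\chi^2$ floor, including overfilled cells, and the extension to arbitrary selections of the batch dual solution.

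---

Appendix A collects auxiliary estimates for one batch. Appendix B treats uniform averaging, and Appendix C treats anchored averaging.

## Appendix A. Auxiliary Estimates for a Single Batch

Only the first part of Assumption 2.1 is used here. The capacities and the anchor are deterministic.

### A. The Least Potential and Its Tight Edges

Fix an optimal integral assignment $\pi:[m]\to[n]$ of the sample points. In the balanced case, call target $n$ the *root*. In the anchored case, the roots are the targets $j$ that receive fewer than $k_j$ sample points. There is always at least one root.

By complementary slackness, a feasible $\mathbf v$ maximizes $F$ exactly when
$$
v_{\pi(i)}\ge v_l+c_{\pi(i)}(S_i)-c_l(S_i)\quad\text{for all }i,l,\tag{6}
$$
and, in the anchored case, $v_j=g_j$ at every root. This set is closed and stable under coordinatewise minima, as in [16]. It is bounded below because every non-root receives a point. Hence the least maximizer $\mathbf G$ exists, and finding it is a shortest-path problem for the difference constraints (6).

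In the balanced case, $|G_j|\le\max_i|c_j(S_i)-c_n(S_i)|$, so $\mathbf G$ is integrable. Among optimal dual pairs $(\mathbf f,\mathbf v)$, the symbolic rule of [1] maximizes $f_1+v_n,f_2+v_n,\dots$ lexicographically. Since $f_i+v_n=c_{\pi(i)}(S_i)-(v_{\pi(i)}-v_n)$, it selects $\mathbf G$ up to an additive constant.

Let $N_j$ denote the number of sample points in the open cell $L_j(\mathbf G)$.

**Lemma A.1 (Tight edges).** *Almost surely, $N_j=k_j-1$ at every non-root, and the open cell of each root contains exactly its assigned points. In the balanced case, if $W(\mathbf k)$ denotes the optimal assignment cost, then*
$$
G_j=W(\mathbf k)-W(\mathbf k-\mathbf e_j+\mathbf e_n).\tag{7}
$$

*Proof.* Join point $i$ to every target minimizing $c_j(S_i)-G_j$. In the anchored case, add an anchor vertex joined to every $j$ with $G_j=g_j$.

Any cycle passes through a sample point $i$ between two targets $j\ne l$. The alternating sum around it expresses $c_j(S_i)-c_l(S_i)$ in terms of the other points and the anchor. This event has probability zero, and there are finitely many possible cycles. The graph is therefore almost surely a forest. It has at most $m+n-1$ edges in the balanced case and at most $m+n$ in the anchored case.

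The graph contains the $m$ assignment edges and, in the anchored case, one anchor edge per root. For each non-root $j$, it also contains an edge $(i,l)$ with $\pi(i)=j\ne l$. Otherwise $G_j$ could be lowered without violating (6). These edges already attain the bound, so there are no others. This gives the counts.

For (7), follow the steps $j\to l$ just described. They cannot cycle, so they lead to the root $n$. Moving one point along each step gives an assignment with capacities $\mathbf k-\mathbf e_j+\mathbf e_n$ that uses only tight edges. It is optimal by weak duality, and its cost is $F(\mathbf G)-G_j=W(\mathbf k)-G_j$. ∎

Identity (7) is the classical marginal-value formula for extreme prices [17].

### B. Cell Masses

Write $(x)_r=x(x-1)\cdots(x-r+1)$.

**Lemma A.2 (Deletion identity).** *Let $1\le r\le\min\{m,k_j-1\}$. Let $\mathbf G'$ be the batch potential for $S_{r+1},\dots,S_m$ with capacities $\mathbf k-r\mathbf e_j$ and the same anchor, if any. For measurable $\varphi\ge0$,*
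$$
\frac{\mathbb E[(N_j)_r\,\varphi(p_j(\mathbf G))]}{(m)_r}=\mathbb E\big[p_j(\mathbf G')^r\varphi(p_j(\mathbf G'))\big].\tag{8}
$$

*Proof.* The two objectives have the same domain. They differ by a constant on the open set
$$
O=\{\mathbf v:S_1,\dots,S_r\in L_j(\mathbf v)\}.
$$
Suppose one of $\mathbf G,\mathbf G'$ lies in $O$. It is a local maximizer of the other objective, hence a global one by concavity. The two convex sets of maximizers agree near this point, so it is the least element of both.

Thus $\mathbf G\in O$ if and only if $\mathbf G'\in O$, and in that case $\mathbf G=\mathbf G'$. By exchangeability, the left side of (8) equals $\mathbb E[\mathbf 1_{\{\mathbf G\in O\}}\varphi(p_j(\mathbf G))]$. Replace $\mathbf G$ by $\mathbf G'$ in this expectation and integrate over $S_1,\dots,S_r$, which are independent of $\mathbf G'$. ∎

**Lemma A.3 (Single-cell estimates).**

1. *In the balanced case, $p_j(\mathbf G)\sim\operatorname{Beta}(\alpha_j,m+1-\alpha_j)$, where $\boldsymbol\alpha=\mathbf k+\mathbf e_n$.*
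2. *Fix $j$ and $0<t\le1$. Outside an event of probability at most $3e^{-t^2k_j/8}$, we have $p_j(\mathbf G)\le(1+t)k_j/m$, and also $p_j(\mathbf G)\ge(1-t)k_j/m$ if the problem is balanced or $G_j<g_j$.*

*Proof.* Apply (8) with $\varphi=1$ to $m+r$ points and capacities $\mathbf k+r\mathbf e_j$. Writing $N_j^+$ for the count in that problem gives
$$
\mathbb E\,p_j(\mathbf G)^r=\mathbb E(N_j^+)_r/(m+r)_r .
$$
In the balanced case, $N_j^+=\alpha_j+r-1$ by Lemma A.1. These are the moments of the stated Beta law, which proves part 1.

In both cases $N_j^+\le k_j+r$, so $\mathbb E\,p_j(\mathbf G)^r\le((k_j+r)/m)^r$. Take $r=\lfloor tk_j/2\rfloor$. We may assume $r\ge1$, since otherwise the claimed probability bound exceeds one. By Markov's inequality, the upper estimate fails with probability at most
$$
\Big(\frac{1+t/2}{1+t}\Big)^r\le e^{-tr/4}\le e^{1/4}e^{-t^2k_j/8}.
$$

Whenever the lower estimate is claimed, Lemma A.1 gives $N_j\ge k_j-1$, and necessarily $k_j\le m$. Apply (8) with $\varphi=\mathbf 1_{[0,x]}$ and $x=(1-t)k_j/m$. The lower estimate fails with probability at most
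$$
\frac{x^r(m)_r}{(k_j-1)_r}\le\Big(\frac{1-t}{1-t/2}\Big)^r\le e^{1/2}e^{-t^2k_j/4}.
$$
Finally, $e^{1/4}+e^{1/2}<3$. ∎

## Appendix B. Error Analysis of Uniform Averaging

Let $\psi$ be the digamma function. For $B\sim\operatorname{Beta}(x,x')$, we have $\mathbb E\log B=\psi(x)-\psi(x+x')$ and $\operatorname{Var}\log B\le\psi'(x)$. We use the standard relations, valid for $x\ge1$,
$$
\max\{\log(x-\tfrac12),\ \log x-\tfrac1x\}<\psi(x)<\log x-\tfrac1{2x},\qquad\psi'(x)\le\tfrac2x,\qquad\psi(x+1)=\psi(x)+\tfrac1x .
$$

### A. Proof of Theorem 2.3

Let $A_j$ and $\Gamma_j$ be the arithmetic and geometric means of $p_j(\mathbf G^{(1)}),\dots,p_j(\mathbf G^{(R)})$. By (1), $p_j(\overline{\mathbf G}_{m,R})\ge\Gamma_j$. Lemma A.3 and Jensen's inequality give
$$
\mathbb EA_j=\frac{\alpha_j}{m+1},\qquad\mathbb E\Gamma_j\ge e^{\psi(\alpha_j)-\psi(m+1)}\ge\frac{\alpha_j-1/2}{m+1}.\tag{9}
$$
Both $\mathbf A$ and $\mathbf p(\overline{\mathbf G}_{m,R})$ sum to one, so
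$$
\|\mathbf p(\overline{\mathbf G}_{m,R})-\mathbf A\|_1=2\sum_j\big(A_j-p_j(\overline{\mathbf G}_{m,R})\big)_+\le2\sum_j(A_j-\Gamma_j).
$$
Taking expectations proves (2).

Put $\boldsymbol\beta=\boldsymbol\alpha/(m+1)$. Then $\operatorname{Var}A_j=\beta_j(1-\beta_j)/((m+2)R)$, and Cauchy–Schwarz yields
$$
\mathbb E\|\mathbf A-\boldsymbol\beta\|_1\le\sqrt{\frac{n-1}{(m+2)R}}.
$$
Also $\|\boldsymbol\beta-\mathbf b\|_1=\|\mathbf e_n-\mathbf b\|_1/(m+1)\le2/(m+1)$. Together with (2), this proves (3).

For (4), let $Y_j=\log(b_j/\Gamma_j)$. Then $(1-p_j(\overline{\mathbf G}_{m,R})/b_j)_+\le(Y_j)_+$, and
$$
\operatorname{Var}Y_j\le\frac2{k_jR},\qquad\mathbb EY_j=\log k_j-\psi(\alpha_j)+\psi(m+1)-\log m\le\frac1{k_j}+\frac1{2m}\le\frac3{2k_j}.
$$
Now use $\mathbb E(Y_j)_+^2\le\operatorname{Var}Y_j+(\mathbb EY_j)_+^2$, multiply by $b_j$, and sum over $j$.

Finally, $\log p_j(\mathbb E\mathbf G)\ge\mathbb E\log p_j(\mathbf G)$ by concavity. The last inequality in (9) completes the proof. ∎

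### B. Proof of Proposition 2.4

The first two examples use a source $Z$ with independent standard Gumbel coordinates. The coordinate density $\exp(-z-e^{-z})$ is log-concave. Recall that $\max_a(Z_a+v_a)$ is independent of the maximizing index, whose law is proportional to $(e^{v_a})_a$.

*Part 1.* Let $\nu=n/3$ and $d=2\nu$. First consider the $2\nu$ sites $\mathbf e_a/2$, with capacity $k$ for $a\le\nu$ and $2k$ for $a>\nu$. Call the latter targets heavy. The root $2\nu$ is one of them.

Here $p_a(\mathbf g)\propto e^{g_a}$, so $G_a-G_{a'}=\log p_a(\mathbf G)-\log p_{a'}(\mathbf G)$. Lemma A.3 gives $p_a(\mathbb E\mathbf G)\propto e^{\psi(\alpha_a)}$. By the trapezoid inequality for $1/x$,
$$
\psi(2k)-\psi(k)=\sum_{i=k}^{2k-1}\frac1i\ge\log2+\frac1{4k}.
$$
At $\mathbb E\mathbf G$, each heavy cell therefore has at least $2+1/(2k)$ times the mass of a light cell. The total heavy mass exceeds its prescribed value $2/3$ by at least $1/(18k+3)\ge1/(21k)$.

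To make the weights uniform, split each heavy site into $\mathbf e_a/2$ and $(1+\lambda)\mathbf e_a/2$, each with capacity $k$. Take a copy of the old root as the new root. As $\lambda\downarrow0$, the optimal costs in (7) converge in $L^1$ to those of the unsplit instance. Hence the mean potential of each site converges to that of the site it came from.

Ties in the unsplit instance have probability zero. By dominated convergence, the total mass of the split targets converges to the heavy mass above. For small $\lambda>0$, its excess is at least $1/(22k)$, and the $\ell_1$ error is at least $1/(11k)$.

*Part 2.* Take $d=n-1$, with sites $d_j=\mathbf e_j/2$ for $j<n$ and $d_n=0$. For $g_n=0$, put $\Lambda(\mathbf g)=\sum_{j<n}e^{g_j-1/4}$. Then
$$
p_n=e^{-\Lambda},\qquad p_j=(1-p_n)\,e^{g_j-1/4}/\Lambda\quad(j<n).
$$
Lemma A.3 gives $\mathbb E\Lambda(\mathbf G)=\psi(m+1)-\psi(k+1)\le\log n$. Taking logarithms in the formula for $p_j$ gives
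$$
\mathbb EG_j-\tfrac14=\mathbb E\log\Lambda(\mathbf G)+\psi(k)-\psi(m-k).
$$
By Jensen's inequality,
$$
\Lambda(\mathbb E\mathbf G)\le\frac{(n-1)e^{\psi(k)}}{k(n-1)-1/2}\,\log n .
$$
The coefficient of $\log n$ tends to $e^{\psi(k)}/k<e^{-1/(2k)}<1-1/(3k)$. Thus $p_n(\mathbb E\mathbf G)\ge n^{-1+1/(3k)}$ for large $n$.

*Part 3.* Let $\phi(x)=\operatorname{dist}(x,2\mathbb Z)$, and let $\mu$ have quantile function $Q(u)=u+\phi(nu)/(2n)$. Its density at $s$ is $2/3$ when $ns\bmod2\in(0,3/2)$ and is $2$ when $ns\bmod2\in(3/2,2)$. Take any sites $d_1<\dots<d_n$. The variance calculation in the proof of (3), with $R=1$, does not use log-concavity. It shows that $\mathbb E\|\mathbf p(\mathbf G)-\mathbf b\|_1\to0$.

The point at which targets $j$ and $j+1$ tie is an increasing affine function of $g_j-g_{j+1}$. Batch optimality requires it to lie between the order statistics $S_{(jk)}$ and $S_{(jk+1)}$. The least potential places it at $S_{(jk)}$. The cell boundaries of $\mathbb E\mathbf G$ are therefore
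$$
t_j=\mathbb EQ(U_j),\qquad U_j\sim\operatorname{Beta}(jk,m+1-jk).
$$

Fix $\rho\in(0,1/2)$ and consider $\rho\le j/n\le1-\rho$. The density of $U_j$ is unimodal, with maximum $\mathcal O_\rho(\sqrt m)$ by Stirling's formula. The function $\phi(nu)-1/2$ has a primitive that is bounded by $1/(8n)$ and vanishes at $0$ and $1$. Integration by parts gives $\mathbb E\phi(nU_j)=1/2+\mathcal O_\rho(\sqrt m/n)$. Hence, uniformly in these $j$,
$$
nt_j=\frac{jm}{m+1}+\frac14+o(1)=j+\frac14+o(1).
$$
The corresponding cell masses alternate between $(2/3+o(1))/n$ and $(4/3+o(1))/n$. The lower limit of the $\ell_1$ error is at least $(1-2\rho)/3$. Let $\rho\downarrow0$. ∎

## Appendix C. Convergence Analysis of Anchored Averaging

### A. Accurate Calls

Call the output of $\mathtt{Count}(\mathbf g;\xi)$ *accurate* if $|\widehat p_j-p_j(\mathbf g)|\le\xi p_j(\mathbf g)$ for all $j$. Call the output $\mathbf G$ of $\mathtt{Batch}$ *accurate* if
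$$
p_j(\mathbf G)\le(1+\zeta)h_j\ \text{ for all }j,\qquad p_j(\mathbf G)\ge(1-\zeta)h_j\ \text{ if the call is balanced or }G_j<g_j.\tag{10}
$$
In an anchored call, $\mathbf G\le\mathbf g$. The remaining cells can therefore only grow:
$$
G_j=g_j\quad\Longrightarrow\quad p_j(\mathbf G)\ge p_j(\mathbf g).\tag{11}
$$

**Lemma C.1.** *Conditionally on the past, a valid call to $\mathtt{Batch}$ is inaccurate with probability at most $\omega/(2T)$. The same holds for $\mathtt{Count}$ when $\mathbf p(\mathbf g)\ge\mathbf b/2$.*

*Proof.* Since $h_j\ge1/(2K)$, the rounded capacities satisfy $k_j\ge m/(4K)$ and $|k_j/(mh_j)-1|\le2K/m\le\zeta/4$. Lemma A.3 with $t=\zeta/2$ gives (10), except with probability at most $3n\exp(-\zeta^2m/(128K))\le\omega/(2T)$. For $\mathtt{Count}$ with $N$ points, the multiplicative Chernoff bound gives failure probability at most $2n\exp(-\xi^2N/(6K))\le\omega/(2T)$. ∎

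The next three lemmas are deterministic and assume that all calls are accurate. Throughout them,
$$
0<\delta\le\zeta,\qquad\sigma=\delta/16,\qquad0\le\tau\le H\sigma,\qquad\mathbf p\ge(1-\delta)\mathbf b,\tag{12}
$$
where $\mathbf p$ and $\mathbf p'$ denote the cell masses before and after the operation.

For a probability vector $\mathbf p$, define its *excess* above level $\tau$ by
$$
\operatorname{ex}_\tau(\mathbf p)=\sum_j\big(p_j-(1+\tau)b_j\big)_+=1-\sum_j\min\{p_j,(1+\tau)b_j\}.
$$
Under (12), $\operatorname{ex}_0(\mathbf p)\le\delta$. Call an operation *$\tau$-monotone* if $\mathbf p'\ge\min\{\mathbf p,(1+\tau)\mathbf b\}$. Such operations are closed under composition, preserve (12), and do not increase $\operatorname{ex}_\tau$.

### B. Drain Steps and Sweeps

The key estimate bounds the nonlinear error of a drain step by a small multiple of the current excess.

**Lemma C.2 (One drain step).** *Let $\sigma\le u\le32\zeta$ and $w=(\tau+\delta+u)/u$. The drain step makes a valid call to $\mathtt{Batch}$, is $\tau$-monotone, and satisfies*
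$$
\operatorname{ex}_{\tau+u}(\mathbf p')\le\operatorname{ex}_{\tau+2u}(\mathbf p)+140\,\zeta w\operatorname{ex}_\tau(\mathbf p).\tag{13}
$$

*Proof.* We have $H\ge5$, $0<\eta\le1$, and $\tau,\delta,u\le10^{-3}$. Also $1\le w\le H+17\le5H$, so $\theta:=70\zeta w\le1/30$.

*Size of the correction.* Accuracy of the count gives $\widehat p_j\ge(1-u/32)(1-\delta)b_j$. Hence
$$
-2u\,\widehat p_j\le a_j-\widehat p_j\le2(\tau+\delta+u)\widehat p_j,
$$
and so $|h_j-\widehat p_j|\le64\zeta w\,\widehat p_j$. In particular, $\mathbf b/2\le\mathbf h\le2\mathbf p$. Since $\sum_ja_j>1=\sum_j\widehat p_j$, we also have $\sum_jh_j>1$. The call is valid.

Let $\mathbf G$ be its output and put $y_j=p_j(\mathbf G)/p_j-1$. Using (10), (11), and $u/32\le\zeta$,
$$
(1-\zeta)^2(1-64\zeta w)\le1+y_j\le(1+\zeta)^2(1+64\zeta w).
$$
Thus $|y_j|\le\theta$.

*Linear prediction.* Let $\mathbf q=(1-\eta)\mathbf p+\eta\,\mathbf p(\mathbf G)$, a probability vector. Since $\mathbf a=(1-\eta)\widehat{\mathbf p}+\eta\mathbf h$,
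$$
q_j-a_j=(1-\eta)(p_j-\widehat p_j)+\eta\,(p_j(\mathbf G)-h_j).
$$
We have $|p_j-\widehat p_j|\le up_j/32$ and $\eta\zeta h_j\le up_j/16$. By (10),
$$
q_j\le a_j+up_j/10\ \text{ for all }j,\qquad q_j\ge a_j-up_j/10\ \text{ if }G_j<g_j.\tag{14}
$$
Log-concavity and $\log(1+y_j)\ge y_j-y_j^2$ give
$$
p_j'\ge p_j(1+y_j)^\eta\ge p_j(1+\eta y_j-\eta y_j^2)\ge q_j-\theta|q_j-p_j|.\tag{15}
$$
We will also use, for every $j$,
$$
a_j\ge(1-2u)(1-u/32)p_j\ge(1-2.1u)p_j\ge\tfrac45p_j.\tag{16}
$$

*Monotonicity.* If $y_j\ge0$, then both $q_j$ and $p_j'$ are at least $p_j$. If $y_j<0$, then $G_j<g_j$ by (11). In this case (14) and (16) give $0<p_j-q_j\le3up_j$. By (14)–(16),
$$
\min\{q_j,p_j'\}\ge a_j-\frac{up_j}{10}-3\theta up_j\ge a_j-\frac{up_j}5\ge\Big(1-\frac u4\Big)a_j\ge(1+\tau)b_j .
$$
This proves $\tau$-monotonicity. It also shows that
$$
\|\mathbf q-\mathbf p\|_1=2\sum_j(p_j-q_j)_+\le2\operatorname{ex}_\tau(\mathbf p).
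$$
Since $\mathbf p'$ and $\mathbf q$ have the same total mass, (15) yields
$$
\sum_j(p_j'-q_j)_+=\sum_j(q_j-p_j')_+\le2\theta\operatorname{ex}_\tau(\mathbf p).\tag{17}
$$

*Progress.* If $a_j=(1+\tau+u/2)b_j$, then (14) and (16) give
$$
q_j\le(1+u/8)a_j\le(1+\tau+u)b_j .
$$
Otherwise $a_j=(1-2u)\widehat p_j$, and (14) gives $q_j\le(1-1.8u)p_j\le p_j-ub_j$. In either case,
$$
\big(q_j-(1+\tau+u)b_j\big)_+\le\big(p_j-(1+\tau+2u)b_j\big)_+ .
$$
Summing over $j$ and adding (17) proves (13). ∎

**Lemma C.3 (One sweep).** *The operator $\mathtt{Sweep}(\mathbf g;\delta,\tau)$ makes valid calls, is $\tau$-monotone, and satisfies*
$$
\operatorname{ex}_{\tau+\sigma}(\mathbf p')\le\operatorname{ex}_\tau(\mathbf p)/16 .
$$

*Proof.* The first call is valid. It is $\tau$-monotone by (10) and (11), because $(1-\zeta)(1+\tau+3\zeta)\ge1+\tau$. Lemma C.2 then shows inductively that every drain step is valid and $\tau$-monotone.

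Let $\widetilde{\mathbf p}$ be the masses after the first call. By (10), $\widetilde{\mathbf p}\le(1+\tau+5\zeta)\mathbf b$. Since $\operatorname{ex}_0(\widetilde{\mathbf p})\le\delta$, we also have
$$
\widetilde{\mathbf p}\le(1+K\delta)\mathbf b\le(1+2^H\sigma)\mathbf b .
$$
The first thickness used satisfies $2u=2^H\sigma$ or $2u>32\zeta$. In both cases $\operatorname{ex}_{\tau+2u}(\widetilde{\mathbf p})=0$. The last thickness is $\sigma$.

Over the drain steps,
$$
\sum w\le H+2(\tau+\delta)/\sigma\le3H+32\le10H .
$$
Since $\operatorname{ex}_\tau$ never increases, telescoping (13) gives
$$
\operatorname{ex}_{\tau+\sigma}(\mathbf p')\le1400\,\zeta H\operatorname{ex}_\tau(\mathbf p)\le\operatorname{ex}_\tau(\mathbf p)/16 .\qquad∎
$$

### C. The Fill Step

**Lemma C.4.** *If $\operatorname{ex}_\sigma(\mathbf p)\le\sigma$, then $\mathtt{Fill}(\mathbf g;\delta)$ makes a valid call to $\mathtt{Batch}$ and $\mathbf p'\ge(1-\delta/2)\mathbf b$.*

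*Proof.* Put $x_j=\log(b_j/z_j)$, $\lambda=(1-\eta)/\eta$, and $M=\sum_jb_je^{\lambda x_j}$. Since $(1-\sigma)(1-\delta)\le z_j/b_j\le1+\sigma$, all $x_j$ lie in $[-\sigma,9\delta/8]$. This interval has length at most $5\delta/4$. Therefore
$$
h_j=b_je^{\lambda x_j}/M\ge e^{-5/16}b_j\ge b_j/2,
$$
and the call is valid.

From $z_j/b_j=e^{-x_j}\le1-x_j+x_j^2$ and $\|\widehat{\mathbf p}-\mathbf p\|_1\le\sigma$, we obtain
$$
\sum_jb_jx_j\le1-\sum_jz_j+2\delta^2=\operatorname{ex}_\sigma(\widehat{\mathbf p})+2\delta^2\le2\sigma+2\delta^2 .
$$
Hoeffding's lemma [19] states that $\log\mathbb Ee^{\lambda X}\le\lambda\mathbb EX+\lambda^2\ell^2/8$ when $X$ lies in an interval of length $\ell$. Applying it to $X=x_J$ with $J\sim\mathbf b$ gives
$$
\eta\log M\le2\sigma+2\delta^2+\frac{(5\delta/4)^2}{8\eta}\le\frac\delta5 .
$$
By construction, $z_j^{1-\eta}h_j^\eta=b_jM^{-\eta}$. Also $p_j\ge\widehat p_j/(1+\sigma)\ge(1-\sigma)z_j$. Hence (1) and (10) give
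$$
p_j'\ge(1-\sigma)^{1-\eta}(1-\zeta)^\eta M^{-\eta}b_j\ge\Big(1-\frac\delta{16}-8\zeta\delta-\frac\delta5\Big)b_j\ge\Big(1-\frac\delta2\Big)b_j .\qquad∎
$$

### D. Proof of Theorem 3.1

*Accuracy.* Suppose all calls are accurate. Step 1 establishes $\mathbf p(\mathbf g)\ge(1-\delta)\mathbf b$. In step 2, Lemma C.3 preserves this bound and gives $\operatorname{ex}_\sigma\le\delta/16=\sigma$. Lemma C.4 then establishes the bound with $\delta/2$.

Step 3 thus starts with $\mathbf p(\mathbf g)\ge(1-\delta)\mathbf b$ and $\delta\le\varepsilon/H$. Its sweeps preserve the lower bound. By Lemma C.3, they end with
$$
\operatorname{ex}_{H\sigma}(\mathbf p(\mathbf g))\le16^{-H}\delta\le\sigma/K .
$$
Consequently, $p_j(\mathbf g)\le(1+(H+1)\sigma)b_j\le(1+\varepsilon)b_j$ for every $j$. This proves (5).

*Probability.* Since $\zeta\le1/H$, step 2 has at most $\lceil\log_2(1/\varepsilon)\rceil$ iterations. Each makes at most $H+2$ calls to $\mathtt{Batch}$. Steps 1 and 3 make at most $1+H(H+1)$ more. There are thus at most $T$ calls to $\mathtt{Batch}$, and no more calls to $\mathtt{Count}$.

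As long as all earlier calls were accurate, the lemmas show that the next call meets the hypotheses of Lemma C.1. A union bound over the first inaccurate call gives failure probability at most $\omega$.

*Sample size.* For a given $\delta$, the counts in one sweep or fill use $\mathcal O(K\delta^{-2}\log(nT/\omega))$ points, by summing a geometric series in $u$. The final value of $\delta$ is at least $\min\{\zeta,\varepsilon/(2H)\}\ge2^{-15}\varepsilon/H$. Summing geometrically over step 2 and adding the $H$ final sweeps gives $\mathcal O(KH^3\varepsilon^{-2}\log(nT/\omega))$ points. The batches use at most
$$
Tm=\mathcal O\big(KH^3(H+\log(1/\varepsilon))\log(nT/\omega)\big)
$$
further points. Since $H=\mathcal O(\log K)$, the stated bounds follow. ∎

### E. Proof of Proposition 3.2

Place the sites on the line with a target of weight $1/K$ rightmost. Its cell is a half-line $(x,\infty)$ for every potential. Put $\gamma=8\varepsilon\le1/2$, and consider the log-concave densities on $[0,\infty)$
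$$
f_0(s)=e^{-s},\qquad f_1(s)=M^{-1}e^{-s-\gamma(s-\log K)_+},\qquad M=1-\frac\gamma{K(1+\gamma)} .
$$
Denote their laws by $\mu_0$ and $\mu_1$. Since $K\ge2$, we have $M\ge(1+\gamma/2)/(1+\gamma)$. If $K\mu_0(x,\infty)\le1+\varepsilon$, then
$$
K\mu_1(x,\infty)\le\frac{\varepsilon+1/(1+\gamma)}M\le\frac{1+3\varepsilon/2}{1+4\varepsilon}<1-\varepsilon .
$$
No potential therefore satisfies (5) for both sources. The total variation distance between $\mu_0^{\otimes N}$ and $\mu_1^{\otimes N}$ must then be at least $1/3$. On the other hand,
$$
\operatorname{KL}(\mu_0\|\mu_1)=\gamma/K+\log M\le\gamma^2/K .
$$
Pinsker's inequality gives $1/9\le N\gamma^2/(2K)$, that is, $N\ge K/(288\varepsilon^2)$. ∎
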